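# Content Creation from a Cold Start: A Sharp Attention Threshold under Graph-Based Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohayon, Taitler and Ben-Porat introduced Provisional Allocation (PRA) mechanisms for content creation with spillovers, and evaluated them at their greatest equilibrium. Creators who start from zero effort may never get there. We determine how much attention a platform needs to lead them there, if it may revise their shares over time but cannot control the order in which they best respond.

We consider $N$ creators and graph-based spillovers in which no single spillover exceeds $\kappa\ge1$ times its recipient's intrinsic capability. With attention budget $\rho(\kappa)=\kappa+\kappa/(\kappa+1)$, the greatest equilibrium efforts of every PRA can be reached in $N$ reallocations. For every fixed budget $1\le b<\rho(\kappa)$, deciding whether they can be reached is PSPACE-complete for linear costs. Moreover, on some instances the optimum is reachable, yet exceeding an $O(N^{-2})$ fraction of its welfare takes $2^{\Omega(N)}$ reallocations. For $\kappa=1$, the threshold is $3/2$. We also find the exact asymptotic welfare of a cold start in their random interaction model, with and without reallocation.

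## 1 Introduction

When creators build on one another's content, a productive community can be cheap to maintain. Each member's output is amplified by the others, so a small share of user attention covers her cost. The same community can be expensive to start, because its first members have nobody to build on.

Ohayon, Taitler and Ben-Porat (2026), henceforth OTB, study the maintenance problem. Their PRA mechanisms promise creator $i$ a share $p_i$ of attention, scaled by her quality. They show that every PRA has a Pareto-dominant *greatest equilibrium*, and they optimize its welfare. Best-response dynamics reach this equilibrium if everybody starts at *maximal* effort. From zero effort, the optimal PRA may induce no content at all.

This leaves open how far their guarantees can be strengthened. Can a platform obtain the same efforts without assuming that creators coordinate? It could start by paying a few creators generously, and move attention to newcomers as spillovers accumulate. We ask how much attention this takes, and for how long.

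### 1.1 Our Contribution

We work in OTB's graph-based model. An instance is *$\kappa$-limited*, for $\kappa\ge1$, if each single spillover is at most $\kappa$ times its recipient's intrinsic capability. The total spillover into a creator may still grow linearly in $N$. The instances in OTB's Max-Clique reduction are $1$-limited.

**1) A Sharp Threshold.** We say that a PRA is *launched* if creators who start at zero reach at least its greatest equilibrium efforts, whatever the order of their best responses.

**Theorem 1** (Informal; see Theorems 3 and 4). *Consider $\kappa$-limited instances, and let $\rho(\kappa)=\kappa+\kappa/(\kappa+1)$.*

- *With budget $\rho(\kappa)$, every PRA can be launched in $N$ reallocations, for all convex costs.*
- *With any fixed budget $1\le b<\rho(\kappa)$ and linear costs, deciding whether a PRA can be launched is PSPACE-complete. A launch may be possible and still require $2^{\Omega(N)}$ reallocations.*

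The lower bounds persist if the platform is handed an optimal PRA and wants only slightly more than a $5/N^2$ fraction of its welfare. They are therefore separate from OTB's NP-hardness of *finding* an optimal PRA. The exponential bound also applies to computationally unbounded platforms.

**2) The Value of Reallocation.** A platform that never revises its shares does much worse.

**Theorem 2** (Informal; see Proposition 1 and Theorem 5).

- *For fixed $\kappa$, the worst-case budget for launching a PRA with unchanging shares is $\ln N+O(1)$.*
- *Consider OTB's random model with mean spillover $\mu\le1/2$ and budget $1$. With high probability, the best unchanging shares secure a $1/4+o(1)$ fraction of the optimum from a cold start, and reallocation secures $1-o(1)$.*

Full proofs appear in the appendix.

### 1.2 Related Work

**Contracts with complementarities.** The closest work is OTB. Our reduction reuses their observation that a clique is sustained by a total share of exactly one. Deo-Campo Vuong et al. (2024) study related payments on graphs, also at the designer's preferred equilibrium. Segal (2003), Winter (2004) and Bernstein and Winter (2012) eliminate bad equilibria by ranking agents and paying each as if only her predecessors participate. Proposition 1 applies this divide-and-conquer idea and serves as our baseline.

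**Steering between equilibria.** Como, Durand and Fagnani (2020) show that finding a smallest set of players who can tip a supermodular game is NP-complete. Huang et al. (2024) minimize the total reward for moving between equilibria of a game with one row player and many column players. Their problem is NP-hard, and has optimal paths of linear length. Our budget applies to each phase separately and can be reused. We know of no earlier threshold or hardness result for launching PRA mechanisms.

**Combinatorial tools.** Aharoni et al. (2023, Claim 2.2.2) show by averaging that every digraph has a vertex whose deletion does not increase $\sum_v1/(1+\deg^+(v))$. Lemma 2 extends their argument to weights, and also controls the cost of putting the vertex back. Our lower bound starts from the satisfiability connectivity problem of Gopalan et al. (2009), encoded by cliques in the manner of Ito et al. (2011).

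## 2 Model

**Players and Qualities.** Each creator $i\in\mathcal N=\{1,\dots,N\}$ chooses an effort $x_i\in[0,1]$. Her cost $c_i(x_i)$ is smooth, convex and non-decreasing, with $c_i(0)=0$. Her quality is
$$Q_i(\mathbf x)=x_iB_i(\mathbf x),\qquad B_i(\mathbf x)=q_i+\sum_{j\ne i}q_{ij}x_j,$$
where $q_i>0$ and $q_{ij}\ge0$. The instance is *$\kappa$-limited* if $q_{ij}\le\kappa q_i$ for all $i\neq j$. Throughout, $\kappa\ge1$.

Multiplying $Q_i$ and $c_i$ by the same positive constant does not affect behavior. We therefore omit the common factor that places all qualities and costs in $[0,1]$.

**Mechanisms and Welfare.** Under shares $\mathbf p\ge0$, creator $i$ has utility $p_iQ_i(\mathbf x)-c_i(x_i)$. A *PRA* is a share vector with $\sum_ip_i\le1$. It has a greatest pure Nash equilibrium $\overline{\mathbf x}(\mathbf p)$ (OTB, Proposition 2). Welfare is $SW(\mathbf x)=\sum_iQ_i(\mathbf x)$, and $OPT$ is the maximum of $SW(\overline{\mathbf x}(\mathbf p))$ over PRAs.

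As in OTB, ties are resolved toward higher effort. The best response of $i$ is then a non-decreasing function of $p_iB_i(\mathbf x)$.

**Phases and Policies.** Play starts at $\mathbf x=\mathbf 0$. In each *phase*, the platform announces shares with $\sum_ip_i\le b$. Creators then best respond one at a time, in an arbitrary finite sequence that includes everyone at least once. A *policy* chooses the shares as a function of the history. For $b=1$, every phase uses a valid PRA. A budget $b>1$ represents extra traffic available during the launch.

**Definition 1** (Launch). A policy *secures* $\mathbf x^\star$, and its welfare, if for every choice of response orders some phase ends at a profile $\mathbf x\ge\mathbf x^\star$. It *launches* a PRA $\mathbf p^\star$ if it secures $\overline{\mathbf x}(\mathbf p^\star)$.

After a launch, the platform can announce $\mathbf p^\star$ forever. By monotonicity, efforts never fall below $\overline{\mathbf x}(\mathbf p^\star)$ again.

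**Example 1.** Let $Q_1=x_1(1+x_2)$, $Q_2=x_2(1+x_1)$ and $c_i(x_i)=x_i$. The PRA $(1/2,1/2)$ sustains full effort, but the first creator to start needs share $1$. The second needs $1/2$. If the first creator's share is cut before the second has responded, she may quit. A launch therefore needs budget $3/2$.

For a PRA $\mathbf p^\star$ with $\mathbf x^\star=\overline{\mathbf x}(\mathbf p^\star)$ and a set $S\subseteq\mathcal N$, define
$$B_i^\star(S)=q_i+\sum_{j\in S\setminus\{i\}}q_{ij}x_j^\star,\qquad \pi_i(S)=p_i^\star\,\frac{B_i^\star(\mathcal N)}{B_i^\star(S)}.$$
Monotonicity of best responses gives the following.

**Observation 1.** *If $x_j\ge x_j^\star$ for all $j\in S$, then a creator $i$ with share $\pi_i(S)$ responds with effort at least $x_i^\star$.*

### 2.1 Linear Costs

Suppose that $c_i(x_i)=c_ix_i$ with $c_i>0$. Creator $i$ responds with effort $1$ if $p_iB_i\ge c_i$, and with $0$ otherwise. We identify a profile with its set $S$ of active creators. Sustaining $S$ takes a total share of
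$$\Psi(S)=\sum_{i\in S}\frac{c_i}{B_i(S)}.$$
We define two kinds of *moves*. A *drop* replaces $S$ by a subset. An *entry* replaces $S$ by $S\cup\{j\}$ for some $j\notin S$, and is allowed if
$$\Psi(S)+\frac{c_j}{B_j(S)}\le b.\tag{1}$$

**Lemma 1.** *Let costs be linear.*

1. *Every set obtained from $\emptyset$ by moves can be secured with budget $b$.*
2. *For every policy with budget $b$, there are response orders under which the active set changes only by moves. Under these orders, each phase has at most $N$ entries and ends at an equilibrium.*

Thus our lower bounds also hold for a platform that waits for an equilibrium before each reallocation.

### 2.2 Failure of Fixed Shares

A policy is *fixed* if it announces the same shares in every phase. Let
$$\sigma_N(\kappa)=\frac{1+\kappa(N-1)}{N}\sum_{\ell=0}^{N-1}\frac1{1+\kappa\ell}.$$
This is the $N$th harmonic number for $\kappa=1$, and is $\ln N+O(1)$ for every fixed $\kappa$.

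**Proposition 1.** *In every $\kappa$-limited instance, every PRA can be launched by a fixed policy with budget $\sigma_N(\kappa)$. For every $N$ and $\kappa$, some instance and PRA require this budget.*

## 3 Launching by Reallocation

We now remove the dependence on $N$. Fix a PRA $\mathbf p^\star$ with $\mathbf x^\star=\overline{\mathbf x}(\mathbf p^\star)$, and put
$$\lambda=\frac1\kappa,\qquad d_{ij}=\frac{q_{ij}x_j^\star}{\kappa q_i}\in[0,1],\qquad u_i(S)=\sum_{j\in S\setminus\{i\}}d_{ij}.$$
With $w_i=p_i^\star(\lambda+u_i(\mathcal N))$, we have $\pi_i(S)=w_i/(\lambda+u_i(S))$. For $j\in S$, define the score
$$\Gamma_j(S)=\sum_{i\in S\setminus\{j\}}\frac{w_i}{1+u_i(S)}\cdot\frac{d_{ij}}{\max\{1,u_i(S)\}}-\frac{w_j}{1+u_j(S)}\min\{1,u_j(S)\}.$$
It compares the help that $j$ gives with the help that she receives.

**Algorithm 1: Peel and Launch**

1. Set $S_N=\mathcal N$.
2. For $t=N,\dots,1$, choose $v_t\in S_t$ minimizing $\Gamma_{v_t}(S_t)$, and set $S_{t-1}=S_t\setminus\{v_t\}$.
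3. In phase $t=1,\dots,N$, give each $i\in S_t$ the share $\pi_i(S_{t-1})$, and give the others zero.

**Theorem 3.** *In every $\kappa$-limited instance, Algorithm 1 launches $\mathbf p^\star$ in $N$ phases with budget*
$$\rho(\kappa)=\kappa+\frac{\kappa}{\kappa+1}.$$
*Given $\mathbf x^\star$, it uses $O(N^3)$ arithmetic operations.*

*Proof Sketch.* The scores sum to zero, so the chosen score is non-positive. We show that this single inequality has two consequences. Removing the creator does not increase the potential $\sum_{i\in S}w_i/(1+u_i(S))$, which starts at most $1$. Recruiting her costs at most $\rho(\kappa)$ times that potential. ∎

## 4 Hardness Below the Threshold

Any smaller budget changes the problem completely.

**Theorem 4.** *Fix rationals $\kappa\ge1$ and $1\le b<\rho(\kappa)$. The following hold for $\kappa$-limited instances with linear costs and policies with budget $b$.*

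1. *Deciding whether a given PRA can be launched is PSPACE-complete. Even when the given PRA is optimal, it is PSPACE-hard to distinguish the case that it can be launched from the case that no policy secures welfare above $5\,OPT/N^2$.*
2. *For infinitely many $N$, there is an instance in which an optimal PRA can be launched, but every policy needs $2^{\Omega(N)}$ phases to secure welfare above $5\,OPT/N^2$.*

The second part is tight up to the constant in the exponent, since a shortest sequence of moves visits at most $2^N$ sets.

*Proof Sketch.* Almost all welfare comes from a large clique of *targets*. It is affordable once active, but recruiting its second member unaided costs more than $b$. The targets can be helped by a *scaffold* that contains a graph $H$. We choose costs so that the budget sustains an $r$-clique of $H$ and leaves just enough to exchange one of its vertices. The platform can start only at one designated clique, and can help the targets only after arriving next to another. It must therefore solve a reconfiguration problem in $H$. ∎

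## 5 Cold Starts under Random Interaction Graphs

In OTB's random model, all parameters are independent. The costs are linear, with $c_i$ uniform on $[0,1]$. The $q_i$ have a fixed distribution on $(0,1]$, and the $q_{ij}$ have a fixed distribution on $[0,1]$ with mean $\mu>0$. In this section, welfare is normalized as $SW(S)=\frac1N\sum_{i\in S}B_i(S)$. OTB show that a greedy PRA is asymptotically optimal at its greatest equilibrium, where
$$OPT=\big(\mu\min\{1,4\mu^2\}+o(1)\big)N.$$

**Theorem 5.** *In the random model with budget $b=1$, the following hold with probability $1-o(1)$.*

1. *The largest welfare secured by a fixed policy is $(\mu^3+o(1))N$.*
2. *A policy computable in polynomial time secures $(1-o(1))OPT$ within $N$ phases.*

For $\mu\le1/2$, no single PRA can thus retain more than a $1/4+o(1)$ fraction of OTB's guarantee from a cold start.

*Proof Sketch.* The $t$th cheapest creator costs about $t/N$. A fixed policy must keep paying her the share $1/(\mu N)$ that she needed on entry, so it supports about $\mu N$ creators. With reallocation, $t$ creators together need only about $t/(2\mu N)$. ∎

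## 6 Discussion and Future Work

For $\kappa$-limited spillovers, the assumption that creators coordinate on the greatest equilibrium can be replaced by a temporary increase of the budget to $\rho(\kappa)$. No smaller budget works on all instances.

The threshold concerns the worst-case order of responses. If the platform could make each newcomer respond first, it could pay $\pi_i(S_t)$ in phase $t$, and budget $\kappa$ would suffice (see the remark in Appendix B). The term $\kappa/(\kappa+1)$ is therefore the price of not controlling the order. Random orders are a natural intermediate case.

Our results assume myopic creators and rewards proportional to quality. We leave open the thresholds for forward-looking creators, for other reward schemes, and for $\kappa<1$.

## A Proofs Omitted from Section 2

**Proof of Lemma 1.** For the first part, we maintain that the active set contains the current set $S$ of the move sequence. A drop requires no action. For an entry of $j$, announce $p_i=c_i/B_i(S)$ for $i\in S\cup\{j\}$, and zero otherwise. These shares fit the budget by (1). While all of $S$ is active, every member of $S\cup\{j\}$ responds with effort $1$. So $S$ stays active, and $j$ joins during the phase.

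For the second part, use the following order in each phase. As long as some active creator has best response $0$, let one such creator quit. Then, as long as some inactive creator has best response $1$, let one such creator enter. Finally, let everybody respond once.

Entries only increase the $B_i$, so active creators remain willing to work throughout the second stage. The last stage thus changes nothing, and the phase ends at an equilibrium. When $j$ enters a set $S$, we have $p_i\ge c_i/B_i(S)$ for all $i\in S\cup\{j\}$. Summing gives (1). ∎

**Proof of Proposition 1.** Order the creators, let $P_i$ be the set of predecessors of $i$, and give $i$ the share $\pi_i(P_i)$. By Observation 1 and induction, the first $t$ creators exert at least their efforts in $\mathbf x^\star$ from the end of phase $t$ on.

Now choose the order uniformly at random. The expectation of $B_i^\star(\mathcal N)/B_i^\star(P_i)$ is a function of the numbers $q_{ij}x_j^\star/q_i\in[0,\kappa]$, and it is convex in each of them separately. It is therefore maximized when some $n-1$ of them equal $\kappa$ and the rest are zero. The number of these $n-1$ creators who precede $i$ is uniform on $\{0,\dots,n-1\}$, so the expectation is $\sigma_n(\kappa)$.

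Since $\kappa\ge1$, both factors defining $\sigma_n$ are non-decreasing in $n$. The expected total share is thus at most $\sigma_N(\kappa)\sum_ip_i^\star\le\sigma_N(\kappa)$, and some order achieves this bound.

For tightness, take $q_i=1$, $q_{ij}=\kappa$, and the common linear cost $c=(1+\kappa(N-1))/N$. The uniform PRA sustains full effort. Under fixed shares, the $(\ell+1)$st creator ever to become active needs a share of at least $c/(1+\kappa\ell)$. These shares sum to $\sigma_N(\kappa)$. ∎

## B Proofs Omitted from Section 3

**Proof of Theorem 3.** Write $\rho=\rho(\kappa)$, and define
$$\Phi(S)=\sum_{i\in S}\frac{w_i}{1+u_i(S)}.$$
Since $\lambda\le1$, we have $\Phi(\mathcal N)\le\sum_ip_i^\star\le1$. We use the following lemma, proved below.

**Lemma 2.** *Every nonempty $S$ contains some $j$ with $\Gamma_j(S)\le0$. Every such $j$ satisfies*
$$\Phi(S\setminus\{j\})\le\Phi(S)\qquad\text{and}\qquad\sum_{i\in S}\pi_i(S\setminus\{j\})\le\rho\,\Phi(S).$$

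The first inequality gives $\Phi(S_t)\le1$ for all $t$. The second shows that every phase fits the budget $\rho$.

Suppose that $x_i\ge x_i^\star$ for all $i\in S_{t-1}$ when phase $t$ starts. By Observation 1, every response of a creator $i\in S_t$ during this phase is at least $x_i^\star$. Hence the inequalities persist, and $v_t$ satisfies hers once she has responded. By induction, $\mathbf x\ge\mathbf x^\star$ after phase $N$. Each of the $N$ iterations computes all scores and shares in $O(N^2)$ operations. ∎

**Proof of Lemma 2.** Write $u_i=u_i(S)$ and $z_i=w_i/(1+u_i)$. Then
$$\sum_{j\in S}\Gamma_j(S)=\sum_{i\in S}z_i\left(\frac{u_i}{\max\{1,u_i\}}-\min\{1,u_i\}\right)=0,$$
so some score is non-positive. Fix any $j$ with $\Gamma_j(S)\le0$. In the sums below, $i$ ranges over $S\setminus\{j\}$.

*Step 1 (the potential).* We have $d_{ij}\le\min\{1,u_i\}$, and so $1+u_i-d_{ij}\ge\max\{1,u_i\}$. Therefore
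$$\Phi(S\setminus\{j\})-\Phi(S)=\sum_i\frac{z_id_{ij}}{1+u_i-d_{ij}}-z_j\le\Gamma_j(S)\le0.$$

*Step 2 (two inequalities).* Note that $\rho=\frac1\lambda+\frac1{1+\lambda}$, and put $\gamma=\frac1\lambda-\frac1{1+\lambda}>0$. We claim that for all $u\ge0$ and $0\le d\le\min\{1,u\}$,
$$\frac{1+u}{\lambda+u}\le\rho-\gamma\min\{1,u\},\tag{2}$$
$$\frac{1+u}{\lambda+u-d}\le\rho+\frac{\gamma d}{\max\{1,u\}}.\tag{3}$$

The left side of (2) is convex and non-increasing in $u$. It equals $1/\lambda\le\rho$ at $u=0$, and $2/(1+\lambda)=\rho-\gamma$ at $u=1$. This proves (2).

The left side of (3) is convex in $d$, so it suffices to check the endpoints. The case $d=0$ follows from (2). For the other endpoint, observe that
$$(1+v)/\lambda\le\rho+\gamma v\qquad(0\le v\le1),\tag{4}$$
since both sides are affine in $v$ and the inequality holds at $0$ and $1$. If $u\le1$, then (3) at $d=u$ is (4) with $v=u$. If $u\ge1$, then $\lambda+u-1\ge\lambda u$, and (3) at $d=1$ follows from (4) with $v=1/u$.

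*Step 3 (the budget).* Applying (2) to $j$ and (3) to the others gives
$$\pi_j(S\setminus\{j\})+\sum_i\pi_i(S\setminus\{j\})=z_j\frac{1+u_j}{\lambda+u_j}+\sum_iz_i\frac{1+u_i}{\lambda+u_i-d_{ij}}\le\rho\,\Phi(S)+\gamma\,\Gamma_j(S).$$
Since $\Gamma_j(S)\le0$, the lemma follows. ∎

**Remark.** If $v_t$ is known to respond first in phase $t$, then the shares $\pi_i(S_t)$ suffice, by Observation 1. They sum to at most $\kappa\,\Phi(S_t)\le\kappa$. No smaller constant works, since the first entrant in the tight instance of Proposition 1 needs the share $c$, which tends to $\kappa$.

## C Proofs Omitted from Section 4

Let $H$ be a graph with no clique on $r+1$ vertices, where $r\ge4$. Call two $r$-cliques *adjacent* if they share $r-1$ vertices. Given $r$-cliques $K$ and $K'$, let $D\in\{0,1,\dots,\infty\}$ be their distance under this adjacency.

**Proof of Theorem 4.** By Lemma 1, a PRA $\mathbf p$ can be launched if and only if $\overline{\mathbf x}(\mathbf p)$ can be obtained from $\emptyset$ by moves. The set $\overline{\mathbf x}(\mathbf p)$ is computed in polynomial time by repeatedly removing unwilling creators from $\mathcal N$. The moves can be guessed one at a time in polynomial space, so the problem is in PSPACE by Savitch's theorem.

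For the lower bounds, we use two lemmas, proved below.

**Lemma 3.** *Deciding whether $D<\infty$ is PSPACE-hard. Moreover, for every $n\ge2$ there is a triple $(H,K,K')$ with $5n$ vertices, $r=2n$ and $2^n-1\le D<\infty$.*

**Lemma 4.** *From $(H,K,K')$ one can construct in polynomial time a $\kappa$-limited instance with linear costs and $N=\Theta(|V(H)|)$, and an optimal PRA $\mathbf p^\star$ for it, with the following properties.*

1. *If $D<\infty$, then $\overline{\mathbf x}(\mathbf p^\star)$ can be obtained from $\emptyset$ by moves.*
2. *Every set obtained from $\emptyset$ by moves with fewer than $D$ entries has welfare at most $5\,OPT/N^2$.*

Together with Lemma 1, these prove Part 1. For Part 2, apply Lemma 4 to the triples from Lemma 3. The optimal PRA can then be launched. Under the orders of Lemma 1, however, exceeding $5\,OPT/N^2$ takes at least $D/N=2^{\Omega(N)}$ phases. ∎

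**Proof of Lemma 3.** Both graphs below are $r$-partite. Vertices in different parts are joined unless we declare them in conflict.

*Hardness.* Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether single-variable flips connect them through satisfying assignments (Gopalan et al. 2009). We may assume that there are at least four variables and that no clause contains complementary literals.

Create a part $\{0,1\}$ for each variable. For each clause, create a part with one vertex per literal. A literal vertex conflicts with the variable value that falsifies it. An $r$-clique is then a satisfying assignment together with a choice of a true literal in each clause. Let $K$ and $K'$ represent the two given assignments.

Adjacent cliques differ in at most one variable. Conversely, if two satisfying assignments differ in one variable, then each clause has a literal that is true in both. We can switch to these literals one clause at a time, and then flip the variable. Hence $D<\infty$ exactly when the two assignments are connected.

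*Long distances.* We encode the Chinese rings puzzle. For each $i\le n$, create a part for a bit $y_i\in\{0,1\}$ and a part for a lock with values in $\{0,1,*\}$. The lock value $v\in\{0,1\}$ conflicts with $y_i=1-v$. For $i\ge2$, the lock value $*$ conflicts with $y_{i-1}=0$, and with $y_h=1$ for every $h<i-1$.

Bit $i$ can change only while its lock is $*$. This requires $i=1$ or $(y_1,\dots,y_{i-1})=(0,\dots,0,1)$. Conversely, if all locks equal their bits, any such flip can be made by setting the lock to $*$, flipping the bit, and resetting the lock.

These flips form a path through all of $\{0,1\}^n$, from $(0,\dots,0)$ to $(0,\dots,0,1)$. Indeed, by induction, the flip graph consists of two copies of the path for $n-1$, joined by one edge between their last vertices. Let $K$ and $K'$ be the two ends, with all locks equal to their bits. Then $2^n-1\le D<\infty$. ∎

**Proof of Lemma 4.** Since $b<\rho(\kappa)=\kappa(\kappa+2)/(\kappa+1)$, we can fix a rational $a$ with
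$$\max\left\{0.9\,\kappa,\ b\,\frac{\kappa+1}{\kappa+2}\right\}<a<\kappa.$$
Then
$$a+\frac a{1+\kappa}>b\qquad\text{and}\qquad a>\frac{2b}3.\tag{5}$$
Fix also an integer $m_0\ge2$ such that $a(m+1)\le\kappa(m-1)$ for all $m\ge m_0$. Both constants depend only on $\kappa$ and $b$.

*Construction.* Let $J$ be a set of $r-1$ vertices of $K'$, and let $\theta=1/(r-2)$. The *scaffold* $F$ consists of $V(H)$, a set $A$ of $2r+1$ *starters*, and a set $Z$ of $\lceil\kappa m_0\rceil(r+1)$ *relays*. There is also a set $T$ of $4|F|$ *targets*, so $N=5|F|$.

Starters have $q_i=2$, and all other creators have $q_i=1$. The nonzero spillovers are as follows.

| Spillover | Weight |
|---|---|
| Both ways along each edge of $H$ | $1$ |
| Between any two starters | $1$ |
| From $A$ to $K$ | $1$ |
| From $K$ to $A$ | $1-\theta$ |
| Between any two relays | $1$ |
| Both ways between $Z$ and $J$ | $1$ |
| From $Z$ to $T$ | $1$ |
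| Between any two targets | $\kappa$ |

Targets have cost $a$. Scaffold creators have cost $c=br/(r+1)$, so that $b=c(1+1/r)$. The instance is $\kappa$-limited.

Finally, multiply the quality and cost of each scaffold creator by $N^{-2}$. This changes neither best responses nor $\Psi$, and it makes the total quality of the scaffold at most $1$. We continue to write $B_i$ and $c$ for the unscaled values.

For $R\subseteq F$, let $\varphi(R)=\sum_{i\in R}1/B_i(R)$. Targets send no spillovers to the scaffold. Hence, if the active part of the scaffold is $R$, an entry of $j\in F$ requires
$$\varphi(R)+\frac1{B_j(R)}\le1+\frac1r.\tag{6}$$
This condition is also sufficient when no target is active.

If $R$ consists of $m\ge1$ starters and $n$ members of $K$, and $s=m+n$, then
$$\varphi(R)=\frac ns+\frac m{s+1-\theta n}.\tag{7}$$

*Step 1 (an optimal PRA).* Let $\mathbf p^\star$ be uniform on $T$, and write $\tau=|T|$. Since $\tau\ge m_0$, we have $\overline{\mathbf x}(\mathbf p^\star)=T$. Its welfare is $\tau(1+\kappa(\tau-1))\ge\tau^2$.

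Let $S$ be the greatest equilibrium of any PRA, so that $\Psi(S)\le1$. Put $m=|S\cap T|$. Every active target has $B_i(S)\le\kappa m+\tau/4$. If $m\le\tau/2$, then
$$SW(S)\le1+\tfrac38\kappa\tau^2\le SW(T).$$
Suppose instead that $m>\tau/2$. If $S$ contains $s\ge1$ scaffold creators, then each of them has $B_i\le s+1$. As $c\ge4/5$,
$$\Psi(S)\ge\frac{cs}{s+1}+\frac{am}{\kappa m+m/2}>\frac25+\frac35=1,$$
a contradiction. So $S\subseteq T$. Thus $\mathbf p^\star$ is optimal, and $OPT\ge16N^2/25$.

*Step 2 (reaching $T$ when $D<\infty$).* First add the starters. With $m$ of them active, the left side of (6) is $\frac m{m+1}+\frac1{m+2}\le1$.

Next add the members of $K$. With $s\ge2r+1$ creators active, every incumbent and the entrant have $B_i\ge s-1$, because $\theta r\le2$. The left side of (6) is at most $\frac{s+1}{s-1}\le1+\frac1r$. Now drop to $K$.

Suppose that $s\ge r-1$ active creators and an entrant all lie in $V(H)\cup Z$ and are pairwise linked. Then the left side of (6) is $1+\frac1{s+1}\le1+\frac1r$. We can therefore pass from an $r$-clique to an adjacent one by a drop and an entry, until we reach $K'$. For the same reason, we can then drop to $J$ and add all relays. Drop to $Z$, for which $\Psi(Z)=c$.

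Add $m_0$ targets. Each of these entries needs at most
$$c+\frac{m_0a}{|Z|}\le c+\frac1{r+1}\le b.$$
Drop the relays. With $m\ge m_0$ targets active, the next target's entry needs at most $\frac{a(m+1)}{\kappa(m-1)}\le1$. So we reach $T$.

*Step 3 (the scaffold cannot take shortcuts).* We claim that after $t<D$ entries, the active part $R$ of the scaffold satisfies at least one of the following:

- (i) $R\subseteq A\cup K$.
- (ii) $|R|\le1$.
- (iii) $R\subseteq L\cup L'$, where $L$ and $L'$ are equal or adjacent $r$-cliques, both within distance $t$ of $K$.

The claim holds initially, and is preserved by drops and by entries of targets. Assume that it holds after $t$ entries, where $t+1<D$, and let $j\in F$ enter. If $R=\emptyset$, then (ii) holds afterwards. Two cases remain.

**Case 1: $R$ contains a starter.** Then $R\subseteq A\cup K$. If $j\in A\cup K$, then (i) holds afterwards, so suppose that $j\notin A\cup K$.

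In the notation of (7), we have $B_j(R)\le1+\min\{n,r-1\}$. This is because $H$ has no $(r+1)$-clique and $|J|=r-1$. Moreover, $\varphi(R)=1-\delta$, where
$$\delta=\frac{m(1-\theta n)}{s(s+1-\theta n)}.$$
Condition (6) requires $\delta\ge\frac1{B_j(R)}-\frac1r$. We show that this fails for every $n$.

- If $n\ge r-1$, then $\delta<0\le\frac1{B_j(R)}-\frac1r$.
- If $n=0$, then $\delta\le\frac12<1-\frac1r$.
- If $1\le n\le r-2$, then $m/s^2\le1/(4n)$ and $4n(r-2)\ge r(n+1)$. Hence
$$\delta\le\frac{r-2-n}{4n(r-2)}<\frac{r-1-n}{r(n+1)}=\frac1{n+1}-\frac1r.$$

**Case 2: $R$ is nonempty and contains no starter.** Every $i\in R$ has $B_i(R)\le|R|$, so $\varphi(R)\ge1$. Thus (6) requires $B_j(R)\ge r$. This rules out $|R|=1$, where $B_j(R)\le3$. Hence (iii) holds, since (i) is now the special case $L=L'=K$.

Suppose that $R$ is not a clique of $H$. Then exactly one pair in $R$ is not joined, and $s=|R|\le r+1$. Consequently,
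$$\varphi(R)=\frac{s-2}s+\frac2{s-1}\ge1+\frac2{r(r+1)}.$$
Also $B_j(R)\le r+2$. This violates (6), because $\frac2{r(r+1)}+\frac1{r+2}>\frac1r$.

So $R$ is a clique. Since $H$ has no $(r+1)$-clique, $R$ lies inside $L$ or $L'$, say $L$. We consider the possible entrants.

- If $j\in A$, then $B_j(R)=2+(1-\theta)|R\cap K|$. This is less than $r$ unless $|R\cap K|=r$. Thus $R=K$, and (i) holds afterwards.
- If $j\in V(H)$, then $j$ has at least $r-1$ neighbors in $L$. Either $j\in L$, or $j$ and these neighbors form an $r$-clique adjacent to $L$. In both cases, (iii) holds for $t+1$.
- If $j\in Z$, then $J\subseteq R\subseteq L$. So $K'$ is equal or adjacent to $L$, contradicting $t+1<D$.

This proves the claim.

*Step 4 (a second target cannot enter).* Consider a set obtained with fewer than $D$ entries, in which exactly one target is active. If no relay is active, then the entry of a second target needs at least $a+\frac a{1+\kappa}>b$, by (5).

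Otherwise, Step 3 shows that $R$ is a single relay. That relay and the active target already need
$$c+\frac a2>\frac{br}{r+1}+\frac b3>b,$$
again by (5).

Hence at most one target is active after fewer than $D$ entries, and her quality is at most $2$. The welfare is then at most $3\le5\,OPT/N^2$, by Step 1. ∎

## D Proofs Omitted from Section 5

**Proof of Theorem 5.** Let $c_{(1)}\le\dots\le c_{(N)}$ be the sorted costs, and let $h=\lceil N^{1/3}\rceil$.

*Step 1 (typical instances).* Call *seeds* the $h$ cheapest creators among those with $q_i\ge\mathbb E[q_i]$. List the seeds first, followed by all other creators in increasing order of cost. Denote this list by $v_1,\dots,v_N$, and its prefixes by $S_t$. For $t>h$, we have $c_{v_t}\le c_{(t)}$.

With probability $1-o(1)$, all of the following hold.

- (E1) Uniformly over $t\ge h$, we have $c_{(t)}=(1+o(1))t/N$.
- (E2) The sum of $c_i/q_i$ over the seeds is $o(1)$.
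- (E3) Uniformly over $i$ and $t\ge h$, we have $B_i(S_t)=(1+o(1))\mu t$.
- (E4) For every set $S$, fewer than $\sqrt N$ creators have $B_i(S)>\mu|S|+2N^{3/4}$.

Property (E1) follows from Chernoff bounds. So does (E2): the event $q_i\ge\mathbb E[q_i]$ has a fixed positive probability, so all seeds cost $O(N^{-2/3})$.

For (E3), note that the list is independent of the $q_{ij}$. By Hoeffding's inequality, a relative error of $N^{-1/12}$ has probability $\exp(-\Omega(N^{1/6}))$ for each pair $(i,t)$. A union bound completes the argument.

For (E4), we follow OTB's union bound. Fix $S$ and a set $X$ of $\lceil\sqrt N\rceil$ creators. If all members of $X$ exceed the bound, then $\sum_{i\in X}\sum_{j\in S\setminus\{i\}}q_{ij}$ exceeds its mean by at least $|X|N^{3/4}$. By Hoeffding's inequality, this has probability at most $e^{-2N}$. There are at most $4^N$ pairs $(S,X)$.

By (E3) and (E4), respectively,
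$$SW(S_k)=(1+o(1))\frac{\mu k^2}N\quad(k\ge h),\qquad SW(S)\le\frac{\mu|S|^2}N+o(N)\quad\text{for all }S.\tag{8}$$

*Step 2 (what can be secured).* Fix $\varepsilon>0$ and let $N$ be large.

For a fixed policy, give $v_t$ the share $c_{v_t}/B_{v_t}(S_{t-1})$ for every $t\le k$, and give the others zero. By induction, this secures $S_k$. By (E1)–(E3), the seeds receive $o(1)$ in total, and every other share is at most $(1+o(1))/(\mu N)$. The budget therefore permits $k=\lfloor(1-\varepsilon)\mu N\rfloor$.

With reallocation, let $v_1,v_2,\dots$ enter for as long as (1) allows. By (E1)–(E3), the entry of $v_t$ needs at most
$$o(1)+(1+o(1))\frac t{2\mu N}.$$
This is at most $1$ for all $t\le\min\{N,\,2(1-\varepsilon)\mu N\}$. By Lemma 1, the resulting prefix is secured using one phase per entry.

Since $\varepsilon$ is arbitrary, (8) shows that the two policies secure $(\mu^3-o(1))N$ and $(\mu\min\{1,4\mu^2\}-o(1))N$, respectively.

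*Step 3 (the optimum).* For completeness, we rederive OTB's upper bound on $OPT$. Suppose that $\Psi(S)\le1$ and $|S|=k$. By (E4),
$$\sum_{\ell\le k-\sqrt N}c_{(\ell)}\le\mu k+2N^{3/4}.$$
By (E1), this forces $k\le(2\mu+o(1))N$. Together with $k\le N$ and (8), we obtain $OPT\le(\mu\min\{1,4\mu^2\}+o(1))N$. This proves Part 2.

*Step 4 (the limit of fixed policies).* Take any fixed policy and any response orders. List the $k$ creators who ever become active, in the order of their first entry. The share of each creator $i$ on this list is at least $c_i/B_i(P_i)$, where $P_i$ is the set of her predecessors.

Cut the list into blocks of length $\lceil N^{3/4}\rceil$. For each block, apply (E4) to the prefix that ends with this block, and discard the block's exceptional members. In total, we discard $O(N^{3/4})$ creators. Let $k'$ be the number that remain.

The $\ell$th remaining creator has $B_i(P_i)\le\mu\ell+CN^{3/4}$, for an absolute constant $C$. By the rearrangement inequality, and then (E1) applied to $\ell\ge N^{7/8}$,
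$$1\ge\sum_{\ell=1}^{k'}\frac{c_{(\ell)}}{\mu\ell+CN^{3/4}}\ge(1-o(1))\,\frac{k'-N^{7/8}}{\mu N}.$$
Hence $k\le(\mu+o(1))N$. By (8), welfare never exceeds $(\mu^3+o(1))N$. Together with Step 2, this proves Part 1. ∎
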